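\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\Sb}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\D}{\mathrm D}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Well-posedness of port-Hamiltonian descriptor systems\\ with changing rank and index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
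\maketitle

\begin{abstract}
An existence and uniqueness theorem is proved for time-varying port-Hamiltonian descriptor systems $E\dot x=Ax+f$ with Hamiltonian $\frac12x^TEx$ whose rank and index may change on arbitrary sets of times. It is assumed that $\dot E$ and $A$ are Lipschitz, that $E\ge0$ near the time interval, that $f$ is absolutely continuous, and that $[E,A]$ has full row rank. For each consistent initial value there is then exactly one solution in $W^{-1,\infty}$ for which $E^{1/2}x$ is bounded and right-continuous. It satisfies an exact energy balance, with impact losses at countably many times at most. The row rank condition is necessary at interior times, and H\"older continuity of $A$ is not sufficient. An implicit Euler method converges when the grids eventually contain each jump time. The proof rests on a well-posedness theorem for maximal monotone inclusions in finite dimensions, with a projection rule at jumps, which assumes only that the resolvent is absolutely continuous in time. This also covers a class of nonlinear port-Hamiltonian descriptor systems.
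\end{abstract}

\section{Introduction}

Network models of physical systems contain constraints and therefore lead to \emph{differential-algebraic equations (DAEs)}, or \emph{descriptor systems}. Beattie, Mehrmann, Xu and Zwart \cite{BMXZ} found the form that the port-Hamiltonian structure takes for such systems when the coefficients depend on time. If the matrix function $Q$ in their definition is pointwise invertible, it can be normalized to the identity. A \emph{port-Hamiltonian descriptor system (pHDAE)} on $\I=[t_0,t_f]$, with state $x(t)\in\R^n$, is then
\begin{equation}\label{ph}
E\dot x=Ax+(B-P)u,\qquad y=(B+P)^Tx+(S+N)u,
\end{equation}
where $S=S^T$, $N=-N^T$ and
\begin{equation}\label{struct}
E=E^T\ge0,\qquad R:=-\tfrac12(\dot E+A+A^T),\qquad W:=\begin{bmatrix}R&P\\P^T&S\end{bmatrix}\ge0 .
\end{equation}
In the notation of \cite{BMXZ}, $A=J-R-EK$. The Hamiltonian is $\mathcal H=\frac12x^TEx$.

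The structure \eqref{struct} gives a dissipation inequality for every classical solution. Existence of solutions, however, is taken from the general theory of DAEs \cite{KM06,LMT}, which needs several matrix functions to have constant rank, see \cite{BMXZ,KM23,Sch19} and the surveys \cite{Meh26,MU23}. It is suggested in \cite{BMXZ} that rank changes be handled piecewise. This leaves the initial value problem open. The times at which ranks change can form a Cantor set of positive measure. Even at a single such time the solution may have no left limit from which to restart, and infinitely many continuations. This happens already for two capacitors coupled by a modulated gyrator (Example~\ref{ex:gyr}).

Our first main result, Theorem~\ref{thm:lin}, shows that the port-Hamiltonian structure can replace the constant rank assumptions. Apart from Lipschitz regularity (Hypothesis~\ref{hyp:lin}) it needs only
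\begin{equation}\label{rankEA}
\rank\,[E(t),A(t)]=n\qquad\text{for all }t\in\I,
\end{equation}
which says that no combination of the equations degenerates to $0=0$. The consistent initial value problem then has exactly one solution whose \emph{energy variable} $z=E^{1/2}x$ is bounded and right-continuous. Neither a jump rule nor an energy inequality is imposed. Both follow from the equation.

The second main result, Theorem~\ref{thm:mon}, is the nonlinear statement behind this. A maximal monotone inclusion $\dot z+\cA(t)z\ni0$ in $\R^r$ generates a unique contractive evolution, with jumps given by projection, as soon as $t\mapsto(I+\cA(t))^{-1}\eta$ is absolutely continuous for every $\eta$. The domain of $\cA(t)$ may change its dimension on an arbitrary set of times, and no growth condition is needed.

Let us compare this with earlier work. Regular pHDAEs \eqref{ph} with constant coefficients have index at most two \cite{MMW}. Singular points of general linear DAEs have been studied for analytic coefficients or under conditions on the type of singularity \cite{IM05,Ria08}, and switched DAEs have a theory of piecewise smooth distributional solutions \cite{Tre09}. The theory of evolutionary equations \cite{PTWW} allows the rank of $E$ to change, but in our setting it needs $E+R>0$, which excludes lossless constraints and index two. For time-dependent monotone inclusions the closest results are those on sweeping processes \cite{Mor77,MM93}, those that assume bounded variation in Vladimirov's pseudo-distance \cite{ACM21,KMM97}, and those of \cite{CIT}. In these results the solutions have bounded variation, which fails in Example~\ref{ex:gyr}.

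Several of our tools are classical. Variational inequalities as a notion of solution go back to Br\'ezis and B\'enilan, see \cite{Bre73}. Projection at jumps is Moreau's rule \cite{Mor77}. The idea that interior points of the domain force bounded variation is familiar from \cite{Cep98,MM93}. We use it along closed sets of times on which the domain has constant dimension, and we join these sets by a version of Romanovski's lemma from the theory of the Denjoy integral \cite{Gor94}.

Section~\ref{sec:lin} introduces the solution concept and states the linear theorem. Section~\ref{sec:prop} proves a comparison principle for monotone inclusions. Section~\ref{sec:nonl} proves existence and treats nonlinear pHDAEs. The linear theorem is proved in Section~\ref{sec:proof}, and Section~\ref{sec:reg} deals with discretization and regularization.

\section{Linear pHDAEs with changing rank}\label{sec:lin}

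We write $W^{-1,\infty}$ for the space of distributions $x=\dot\xi$ on $(t_0,t_f)$ with $\xi\in L^\infty$, normed by $\|x\|_{-1}=\inf\|\xi\|_\infty$. For an absolutely continuous matrix function $\Phi$ we set $\Phi x:=\frac{d}{dt}(\Phi\xi)-\dot\Phi\xi$. This product is associative, and a Lipschitz $\Phi$ acts boundedly on $W^{-1,\infty}$. The term $E\dot x$ means $\frac d{dt}(Ex)-\dot Ex$.

\begin{hypothesis}\label{hyp:lin}
System \eqref{ph} satisfies \eqref{struct}. The function $E$ is positive semidefinite and has a Lipschitz derivative on an open interval containing $\I$. The functions $A,B,P,S,N$ are Lipschitz on $\I$, and $u$ is absolutely continuous.
\end{hypothesis}

The Lipschitz continuity of $E^{1/2}$ in the next lemma is classical \cite{Fre68}.

\begin{lemma}\label{lem:fact}
Under Hypothesis~\ref{hyp:lin}, $F:=E^{1/2}$ is Lipschitz. There is a Lipschitz matrix function $M$ with $M+M^T=2R$ and $\ran(M+A)\subset\ran E$ at every time, such that
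\[
E\dot x-Ax=F^T\tfrac{d}{dt}(Fx)+Mx\qquad\text{whenever }x\in W^{-1,\infty},\ Fx\in L^\infty .
\]
\end{lemma}

\begin{proof}
Let $F_\varepsilon=(E+\varepsilon I)^{1/2}$. Taylor's formula for the nonnegative function $v^TEv$ gives $|v^T\dot Ev|\le c|v|\,|F_\varepsilon v|$ on $\I$, with $c$ independent of $\varepsilon$. Fix $t$ and use an orthonormal eigenbasis of $F_\varepsilon(t)$, with eigenvalues $\sigma_i$. Polarization gives $|\dot E_{ij}|\le c'(\sigma_i+\sigma_j)$. Differentiating $F_\varepsilon^2=E+\varepsilon I$ once and twice, we get almost everywhere
\[
(\dot F_\varepsilon)_{ij}=\frac{\dot E_{ij}}{\sigma_i+\sigma_j},\qquad
(F_\varepsilon\ddot F_\varepsilon)_{ij}=\frac{\sigma_i}{\sigma_i+\sigma_j}\,(\ddot E-2\dot F_\varepsilon^2)_{ij}.
\]
Both are bounded uniformly in $\varepsilon$. Hence $F$ is Lipschitz and $\dot F_\varepsilon\to\dot F$ weak-$*$ in $L^\infty$. Since $\|FF_\varepsilon^{-1}\|\le1$, the functions $Y_\varepsilon=F\dot F_\varepsilon$ are uniformly Lipschitz. They converge uniformly to a Lipschitz function $Y$, equal to $F\dot F$ almost everywhere, and $\dot Y_\varepsilon\to\dot Y$ weak-$*$. So $\ran Y\subset\ran F$ and $Y+Y^T=\dot E$ everywhere. Put $M=-A-Y$.

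If $z=Fx\in L^\infty$, then $Y_\varepsilon^Tx=\dot F_\varepsilon z$, and in the limit $Y^Tx=\dot Fz$. Therefore $E\dot x=\frac d{dt}(Fz)-Y^Tx-Yx=F\dot z-Yx$.
\end{proof}

It thus suffices to study \emph{factored pHDAEs}
\begin{equation}\label{fact}
F^T\tfrac d{dt}(Fx)+Mx=f:=(B-P)u,\qquad y=(B+P)^Tx+(S+N)u .
\end{equation}
Here $F(t)\in\R^{r,n}$ may be rectangular, all coefficients are Lipschitz, $u$ is absolutely continuous, and $W\ge0$ with $R=\frac12(M+M^T)$. Condition \eqref{rankEA} becomes
\begin{equation}\label{rank}
\rank\,[F^T(t),M(t)]=n\qquad\text{for all }t\in\I .
\end{equation}

\begin{definition}\label{def:lin}
A \emph{solution} of \eqref{fact} is an $x\in W^{-1,\infty}$ such that $z=Fx$ is a bounded right-continuous function on $[t_0,t_f)$ and \eqref{fact} holds in the sense of distributions. Its Hamiltonian is $\mathcal H=\frac12|z|^2$.
\end{definition}

Every classical solution is a solution. The notion is invariant under congruence with a Lipschitz, pointwise invertible $V$, which replaces $(F,M,f)$ by $(FV,V^TMV,V^Tf)$ and leaves $z$ unchanged.

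Under \eqref{rank} the matrix $G:=F^TF+M$ is invertible. Indeed, $v^TG=0$ gives $v^TGv=0$, hence $Fv=0$, and then $v^TM=0$. The set of \emph{consistent values}
\[
\cC(t):=\{F(t)\xi:\ \xi\in\R^n,\ M(t)\xi-f(t)\in\ran F^T(t)\}
\]
is a nonempty affine space whose dimension $d(t)$ does not depend on $f$, see \eqref{linrel} below. For \eqref{ph} it equals $\{E^{1/2}\xi: A\xi+f\in\ran E\}$. Let $\Pi_t$ be the orthogonal projection onto $\cC(t)$, and let
\[
\Sigma:=\{t\in(t_0,t_f]:\ d(s)>d(t)\text{ for all $s<t$ sufficiently close to }t\}.
\]
This set is at most countable, since its points with a given value of $d$ are right endpoints of disjoint open intervals.

\begin{theorem}\label{thm:lin}
Consider a factored pHDAE \eqref{fact} satisfying \eqref{rank}, for instance a system \eqref{ph} satisfying Hypothesis~\ref{hyp:lin} and \eqref{rankEA}.
\begin{itemize}
\item[i)] A solution with $z(t_0)=z^0$ exists if and only if $z^0\in\cC(t_0)$. It is unique, and
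$\|z\|_\infty+\|x\|_{-1}\le c\,(|z^0|+\|f\|_{W^{1,1}})$, where $c$ depends only on $F$, $M$ and $\I$.
\item[ii)] For every $t\in(t_0,t_f]$,
\begin{equation}\label{jump}
z(t)=\lim_{s\uparrow t}\Pi_t\,z(s),
\end{equation}
where for $t=t_f$ this defines $z(t_f)$. The limit $\ell(t):=\lim_{s\uparrow t}\frac12|z(s)-z(t)|^2$ exists, and $z$ is continuous outside $\Sigma$.
\item[iii)] The approximate derivative $z^\bullet$ of $z$ exists almost everywhere. With $x_{\rm r}:=G^{-1}(F^T(z-z^\bullet)+f)$ one has, for $t_0\le a<b<t_f$,
\begin{equation}\label{balance}
\mathcal H(b)-\mathcal H(a)=\int_{(a,b]}u^Ty-\int_a^b\begin{bmatrix}x_{\rm r}\\u\end{bmatrix}^TW\begin{bmatrix}x_{\rm r}\\u\end{bmatrix}dt-\sum_{a<t\le b}\ell(t).
\end{equation}
The first term is the increment of the right-continuous primitive of the distribution $u^Ty$.
\end{itemize}
Conversely, if \eqref{rank} fails at an interior point of $\I$, then solutions are never unique.
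\end{theorem}

The function $x_{\rm r}$ agrees with $x$ on every open interval on which $z$ is absolutely continuous.

\begin{example}\label{ex:gyr}
Let $J_0=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\I=[-1,1]$. Two unit capacitors coupled by a gyrator with gyration resistance $a(t)$ form the lossless pHDAE
\[
\dot x_1=-x_2,\qquad 0=x_1-a(t)J_0x_2,\qquad z=x_1\in\R^2 .
\]
Condition \eqref{rank} holds for every Lipschitz function $a$, and the zero set of $a$ can be any closed set. For $a(t)=t$, the function $z=\exp(J_0\ln|t|)c_\pm$ for $\pm t>0$ solves the equation in the sense of distributions for all $c_-,c_+$. If $c_-\neq0$, it has no left limit at $0$. Right-continuity forces $c_+=0$.

A similar effect is caused by a rank change of $E$. For $E=t^2I_2$ and $A=J_0-tI_2$ one finds $z=\exp(-J_0/t)c_\pm$.
\end{example}

\begin{example}\label{ex:hoelder}
For $0<\beta<1$ the pHDAE $\dot x_1=-x_2$, $0=x_1-|t|^\beta x_2$ has the solutions $x_1=c_\pm\exp(-\int_0^t|s|^{-\beta}ds)$, with $c_-$ for $t<0$ and $c_+$ for $t\ge0$. They are right-continuous for every $c_+$. So uniqueness fails if $A$ is only assumed H\"older continuous, or in $W^{1,p}$ with $p<\infty$.
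\end{example}

\begin{remark}
Some restriction on the matrix $Q$ of \cite{BMXZ} cannot be avoided. Any square DAE $\hat E\dot\xi=\hat A\xi$ with $C^1$ coefficients can be written as $\dot\xi=\chi$, $0=\hat A\xi-\hat E\chi$. This fits the definition in \cite{BMXZ}, with zero Hamiltonian, for
\[
E=\diag(I,0),\quad J=0,\quad R=\diag(0,I),\quad
Q=\begin{bmatrix}0&0\\-\hat A&\hat E\end{bmatrix},\quad K=\begin{bmatrix}0&-I\\0&0\end{bmatrix}.
\]
\end{remark}

\section{Properties of time-varying monotone inclusions}\label{sec:prop}

In this section and the next we study
\begin{equation}\label{incl}
\dot z+\cA(t)z\ni0
\end{equation}
under the following assumption. Operators are identified with their graphs.

\begin{hypothesis}\label{hyp:mon}
For each $t\in\I$, $\cA(t)\subset\R^r\times\R^r$ is maximal monotone. For each $\eta\in\R^r$, the function $p_\eta(t):=(I+\cA(t))^{-1}\eta$ is absolutely continuous.
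\end{hypothesis}

We use these standard facts \cite[Ch.~II]{Bre73}. A monotone $\cA$ is maximal if and only if $I+\cA$ is onto. In that case the closure of its domain is convex and its resolvents are nonexpansive. For $\lambda>0$ the Yosida approximation $\cA_\lambda=\lambda^{-1}(I-(I+\lambda\cA)^{-1})$ is monotone and $\lambda^{-1}$-Lipschitz, and
\begin{equation}\label{yos}
(\xi-\lambda\cA_\lambda\xi,\cA_\lambda\xi)\in\cA\quad\text{for all }\xi,\qquad |\cA_\lambda p|\le|q|\quad\text{for all }(p,q)\in\cA .
\end{equation}

Let $\cC(t)$ be the closure of the domain of $\cA(t)$, let $d(t)$ be the dimension of its affine hull, and let $\Pi_t$ be the nearest point projection onto $\cC(t)$. We call $(p,q)=(p_\eta,\eta-p_\eta)$ a \emph{test pair} and $p$ a \emph{test curve}. A test pair lies in $\cA(t)$ at every time, and one passes through each point of each $\cA(t)$. For a bounded function $\zeta$ on $[a,b]\subset\I$, a function $w\in L^\infty$ and a test pair, put
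\[
\Lambda[\zeta,w](t):=\tfrac12|\zeta(t)-p(t)|^2+\int_a^t\la\dot p+q,\,w-p\ra\,ds .
\]

\begin{definition}\label{def:mon}
A bounded measurable function $z$ on $[a,b]$ is \emph{admissible} if $z(t)\in\cC(t)$ for all $t$ and $\Lambda[z,z]$ is nonincreasing for every test pair. It is a \emph{solution} of \eqref{incl} if in addition the jump rule \eqref{jump} holds for all $t\in(a,b]$.

A pair $(\zeta,w)$ is a \emph{relaxed solution} if $\Lambda[\zeta,w]$ is nonincreasing for every test pair, and $\la\zeta-w,p-\tilde p\ra=0$ almost everywhere for any two test curves $p,\tilde p$.
\end{definition}

As for the sweeping process, the constraint is imposed at every time. An admissible $z$ gives the relaxed solution $(z,z)$. Monotonicity of $\Lambda[\zeta,w]$ implies that
\begin{equation}\label{onesided}
\lim_{s\downarrow t}|\zeta(s)-c|\le|\zeta(t)-c|\le\lim_{s\uparrow t}|\zeta(s)-c|\qquad\text{for all }c\in\cC(t),
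\end{equation}
and that these limits exist. This is clear for $c=p(t)$ and follows for all $c$ by density. So admissible functions are right-continuous. Moreover, all cluster points of $\zeta(s)$ as $s\uparrow t$ have the same distance to each $c\in\cC(t)$, and hence the same projection. Thus $\lim_{s\uparrow t}\Pi_t\zeta(s)$ always exists. For admissible $z$, Gronwall's lemma gives
\begin{equation}\label{apriori}
|z(t)-p(t)|\le|z(s)-p(s)|+\int_s^t(|\dot p|+|q|)\,d\tau,\qquad s\le t .
\end{equation}

\begin{lemma}\label{lem:limit}
Let $(z_\iota)$ be a uniformly bounded net of measurable functions such that, for every test pair,
\begin{equation}\label{asym}
\sup_{s\le t}\big(\Lambda[z_\iota,z_\iota](t)-\Lambda[z_\iota,z_\iota](s)\big)\to0 .
\end{equation}
Then a subnet converges pointwise to some $\zeta$ and weak-$*$ in $L^\infty$ to some $w$, and $(\zeta,w)$ is a relaxed solution.
\end{lemma}

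\begin{proof}
The subnet exists by the theorems of Tychonoff and Banach--Alaoglu. The integral terms in $\Lambda[z_\iota,z_\iota]$ are equicontinuous and converge pointwise, hence uniformly. So $\Lambda[z_\iota,z_\iota]\to\Lambda[\zeta,w]$ pointwise, and the limit is nonincreasing. By \eqref{asym}, the values of $\Lambda[z_\iota,z_\iota]$ on a cell of a fixed finite grid lie, up to $o(1)$, between its values at the ends of the cell. Therefore the convergence holds in $L^1$ as well. Subtracting the results for two test curves gives $\la z_\iota,p-\tilde p\ra\to\la\zeta,p-\tilde p\ra$ in $L^1$. The weak limit of the same functions is $\la w,p-\tilde p\ra$.
\end{proof}

A \emph{gap} of a compact set $\Sb\subset\I$ is a bounded component of $\R\setminus\Sb$. We call a nonempty compact set $\Sb$ \emph{flat} if $d$ has a constant value $k$ on $\Sb$ and there are test curves $\hat p_0,\dots,\hat p_k$ that are affinely independent at every time in $[\min\Sb,\max\Sb]$. Nonempty compact subsets of flat sets are flat.

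At a time $\tau$ we can choose $d(\tau)+1$ affinely independent test curves, and they remain independent on a compact interval $U$ that is a neighborhood of $\tau$ in $\I$. So $d$ is lower semicontinuous, and
\begin{equation}\label{locflat}
\{t\in U:\ d(t)\le d(\tau)\}\quad\text{is flat.}
\end{equation}
Covering each level set of $d$ by countably many such neighborhoods, we see that $\I$ is a countable union of flat sets.

\begin{lemma}\label{lem:ind}
Let $\mathsf P(a,b)$ be a statement about $a\le b$ in $\I$ that is true for $a=b$. Suppose that
\begin{itemize}
\item[a)] $\mathsf P(a,b)$ and $\mathsf P(b,c)$ imply $\mathsf P(a,c)$;
\item[b)] if $\mathsf P(s,t)$ holds whenever $a<s\le t<b$, then $\mathsf P(a,b)$ holds;
\item[c)] if $\Sb$ is flat and $\mathsf P(\alpha,\beta)$ holds for every gap $(\alpha,\beta)$ of $\Sb$, then $\mathsf P(\min\Sb,\max\Sb)$ holds.
\end{itemize}
Then $\mathsf P(a,b)$ holds for all $a\le b$ in $\I$.
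\end{lemma}

\begin{proof}
Let $Z$ be the closed set of points that have no neighborhood in $\I$ in which $\mathsf P(s,t)$ holds for all $s\le t$. By compactness, a) and b), $\mathsf P(s,t)$ holds whenever $(s,t)\cap Z=\emptyset$. Suppose $Z\ne\emptyset$. Choose $\tau\in Z$ at which $d|_Z$ is maximal, and take $U$ as in \eqref{locflat}. For $[s,t]\subset U$ the set $Z\cap[s,t]$ is empty or flat, and its gaps do not meet $Z$. So $\mathsf P(s,t)$ follows from c) and a). This contradicts $\tau\in Z$.
\end{proof}

To verify c) we use the following calculus. A function $\phi$ of bounded variation is the sum of a continuous function and a jump function. Let $\D\phi$ be the Stieltjes measure of the continuous part. Then $\D(\phi\psi)=\phi\,\D\psi+\psi\,\D\phi$. Collecting the contributions of each gap of a compact set $\Sb$, we obtain
\begin{equation}\label{sum}
\phi(\max\Sb)-\phi(\min\Sb)=\D\phi(\Sb)+\sum_{\text{gaps }(\alpha,\beta)}\big(\phi(\beta)-\phi(\alpha)\big)+j(\phi,\Sb).
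\end{equation}
Here $j(\phi,\Sb)$ is the sum of the jumps $\phi(t)-\phi(t-)$ at the points where $\Sb$ accumulates from the left, and of the jumps $\phi(t+)-\phi(t)$ at the points where $\Sb$ accumulates from the right. These limits can be taken along $\Sb$. Applying \eqref{sum} to the sets $\Sb\cap[s,t]$ shows that \emph{the restriction of $\D\phi$ to $\Sb$ depends only on the values of $\phi$ on $\Sb$}.

\begin{lemma}\label{lem:flat}
Let $\Sb$ be flat and let $(\zeta,w)$ be a relaxed solution on $[\min\Sb,\max\Sb]$. Let $v(t)$ be the orthogonal projection of $\zeta(t)$ onto the affine hull of $\hat p_0(t),\dots,\hat p_k(t)$, and let $\rho=\frac12|\zeta-v|^2$. Then $v$ and $\rho$ have bounded variation. Let $\mu$ be a finite positive measure on $\Sb$ with respect to which the restrictions of $dt,\D v,\D\rho$ have densities $\theta,v',\rho'$. Then for $\mu$-almost every $t\in\Sb$,
\begin{equation}\label{local}
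\rho'+\la v'+\theta q,\,v-p\ra\le0\qquad\text{for all }(p,q)\in\cA(t).
\end{equation}
\end{lemma}

\begin{proof}
Each function $|\zeta-\hat p_i|^2$ has bounded variation. By polarization so has $V^T(\zeta-\hat p_0)$, where $V=[\hat p_1-\hat p_0,\dots,\hat p_k-\hat p_0]$. With the absolutely continuous projector $\Theta=V(V^TV)^{-1}V^T$ we have $v=\hat p_0+\Theta(\zeta-\hat p_0)$ and $2\rho=|\zeta-\hat p_0|^2-|v-\hat p_0|^2$. So both have bounded variation.

Let $(p,q)$ be a test pair. On $\Sb$ the affine hull of the $\hat p_i$ is that of $\cC(t)$, and so $\frac12|\zeta-p|^2=\rho+\frac12|v-p|^2$ there. Restrict the inequality $\D\Lambda[\zeta,w]\le0$ to $\Sb$ and put $\nu=w-v$. This gives
\begin{equation}\label{local2}
\rho'+\la v'+\theta q,\,v-p\ra+\theta\la\dot p+q,\nu\ra\le0\qquad\mu\text{-almost everywhere}.
\end{equation}
By the definition of a relaxed solution, $\Theta\nu=0$ for Lebesgue almost every $t$. The function $(I-\Theta)(p-\hat p_0)$ vanishes on $\Sb$, so its derivative vanishes Lebesgue almost everywhere on $\Sb$. Hence
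\[
\theta\la\dot p,\nu\ra=\theta\la\tfrac{d}{dt}\hat p_0+\dot\Theta(p-\hat p_0),\,\nu\ra\qquad\mu\text{-almost everywhere}.
\]
After this substitution the left side of \eqref{local2} is a continuous function of the value $(p(t),q(t))$. The test pairs with rational $\eta$ are dense in each $\cA(t)$. So outside one $\mu$-null set the inequality holds for all $(p,q)\in\cA(t)$. Where $\theta>0$, the vector $\nu$ is orthogonal to $\cC(t)-\cC(t)$, and by maximality $q$ may be replaced by $q+\kappa\nu$ for any $\kappa\in\R$. This adds $\kappa\theta|\nu|^2$ to the left side. Thus $\theta\nu=0$, and \eqref{local} follows.
\end{proof}

For an admissible $z$ we have $v=z$ and $\rho=0$ on $\Sb$, hence $\rho'=0$. By maximality, \eqref{local} then says that, $\mu$-almost everywhere on $\Sb$,
\begin{equation}\label{meas}
(z,-v'/\theta)\in\cA(t)\quad\text{if }\theta>0,\qquad\quad \la v',z-c\ra\le0\ \text{ for all }c\in\cC(t)\quad\text{if }\theta=0 .
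\end{equation}
At Lebesgue almost every point of $\Sb$ we have $\theta>0$ and $v'/\theta=\dot v$. At density points of $\Sb$ this is the approximate derivative $z^\bullet$ of $z$. Since $\I$ is a countable union of flat sets, $z^\bullet$ exists and $(z,-z^\bullet)\in\cA(t)$ almost everywhere.

\begin{theorem}\label{thm:comp}
Assume Hypothesis~\ref{hyp:mon}. Let $z$ be a solution and $(\zeta,w)$ a relaxed solution on the same interval. Suppose that
\begin{itemize}
\item[i)] for every $t$, the orthogonal projection of $\zeta(t)$ onto the affine hull of $\cC(t)$ lies in $\cC(t)$;
\item[ii)] $\zeta$ satisfies \eqref{jump} at every discontinuity of $z$.
\end{itemize}
Then $|\zeta-z|$ is nonincreasing. In particular, the distance between two solutions is nonincreasing.
\end{theorem}

\begin{proof}
Let $e=|\zeta-z|$. From \eqref{onesided} with $c=z(t)$ we get $\limsup_{s\downarrow t}e(s)\le e(t)$. We also have $e(t)\le\liminf_{s\uparrow t}e(s)$. This follows from \eqref{onesided} if $z$ is continuous at $t$, and otherwise from ii), because $\Pi_t$ is nonexpansive.

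Apply Lemma~\ref{lem:ind} to the statement $e(b)\le e(a)$. Condition a) is trivial, and b) follows from the two inequalities just proved. For c), let $v,\rho$ belong to $\zeta$ and $\tilde v$ to $z$ as in Lemma~\ref{lem:flat}, with a common measure $\mu$. The function $\phi=\rho+\frac12|v-\tilde v|^2$ equals $\frac12e^2$ on $\Sb$, and there $\D\phi$ has the density
\[
\phi'=\rho'+\la v'-\tilde v',\,v-z\ra .
\]
If $\theta>0$, then by \eqref{meas} we may take $(p,q)=(z,-\tilde v'/\theta)$ in \eqref{local}, and so $\phi'\le0$. If $\theta=0$, then letting $p\to z$ in \eqref{local} gives $\rho'+\la v',v-z\ra\le0$. By i) we may take $c=v$ in \eqref{meas}, which gives $\la\tilde v',z-v\ra\le0$. Again $\phi'\le0$. So no term on the right side of \eqref{sum} is positive.
\end{proof}

\section{Nonlinear inclusions and pHDAEs}\label{sec:nonl}

\begin{theorem}\label{thm:mon}
Assume Hypothesis~\ref{hyp:mon}. For every $a\in\I$ and $c\in\cC(a)$, the inclusion \eqref{incl} has exactly one solution on $[a,t_f]$, in the sense of Definition~\ref{def:mon}, with $z(a)=c$. It is right-continuous, and $(z,-z^\bullet)\in\cA(t)$ almost everywhere. The distance between two solutions is nonincreasing.
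\end{theorem}

\begin{proof}
Only existence remains to be shown. Let $\mathsf P(a,b)$ be the statement that for every $c\in\cC(a)$ there is a solution on $[a,b]$ with $z(a)=c$. We verify the conditions of Lemma~\ref{lem:ind}. Condition a) holds by concatenation.

\medskip
\emph{Condition b).} For $s\in(a,b)$ and any initial value in $\cC(s)$, concatenation gives a solution on $[s,b)$, which is bounded by \eqref{apriori}. The argument following \eqref{onesided} shows that $\lim_{t\uparrow b}\Pi_bz(t)$ exists. Taking this limit as $z(b)$ gives a solution on $[s,b]$, since $\Pi_b$ does not increase the distance to any $p(b)$.

Now let $c\in\cC(a)$ and $a_k\downarrow a$. The values $p(a)$ of test curves are dense in $\cC(a)$, and so $c_k:=\Pi_{a_k}c\to c$. Let $z_k$ be the solution on $[a_k,b]$ that starts at $c_k$. For every test curve, \eqref{apriori} gives
\[
\limsup_{k\to\infty}\ \sup_{l\ge k}\ \sup_{a_l\le t\le a_k}|z_l(t)-c|\le2|c-p(a)|,
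\]
so the left side is zero. By Theorem~\ref{thm:comp}, $\sup_{[a_k,b]}|z_l-z_k|\le|z_l(a_k)-c_k|\to0$ as $l\ge k\to\infty$. The limit of the $z_k$ is a solution on each $[a_k,b]$ and tends to $c$ as $t\downarrow a$. With $z(a)=c$ it is a solution on $[a,b]$.

\medskip
\emph{Condition c), construction.} Let $\Sb$ be flat, $a=\min\Sb$, $b=\max\Sb$ and $c\in\cC(a)$. Consider pairs $\iota=(\Delta,\lambda)$, where $\lambda>0$ and $\Delta$ is a finite set with $\{a,b\}\subset\Delta\subset\Sb$. Direct them by increasing $\Delta$ and decreasing $\lambda$. Put $z_\iota(a)=c$, and define $z_\iota$ successively between consecutive points $s_1<s_2$ of $\Delta$ as follows. If $(s_1,s_2)$ is a gap of $\Sb$, call this gap \emph{active} and use the exact solution on $[s_1,s_2]$. Otherwise solve
\begin{equation}\label{ode}
\dot z_\iota=-1_\Sb(t)\,\cA_\lambda(t)z_\iota\quad\text{on }[s_1,s_2),\qquad z_\iota(s_2):=\Pi_{s_2}z_\iota(s_2-).
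\end{equation}
This is a globally Lipschitz Carath\'eodory equation. Indeed, $(I+\lambda\cA(t))^{-1}$ is nonexpansive and maps $p(t)+\lambda q(t)$ to $p(t)$ for each test pair, so it is continuous in $t$.

By \eqref{yos}, for all $\xi$ and all $(p,q)\in\cA(t)$,
\begin{equation}\label{yos2}
-\la\cA_\lambda\xi,\xi-p\ra\le|q|\,|\xi-p|,\qquad
-\la\cA_\lambda\xi-q,\xi-p\ra\le-\lambda\la\cA_\lambda\xi-q,\cA_\lambda\xi\ra\le\tfrac\lambda4|q|^2 .
\end{equation}
The projections in \eqref{ode} do not increase the distance to a test curve. So by the first inequality in \eqref{yos2}, every $z_\iota$ satisfies \eqref{apriori}. By the second, the supremum in \eqref{asym} is at most a constant times the sum of $\lambda$ and the total length of the inactive gaps, which tends to zero. Pass to a subnet as in Lemma~\ref{lem:limit}, with limits $z$ and $w$.

Every gap is eventually active, so by Theorem~\ref{thm:comp} the function $z$ is a solution on the closure of each gap. Every point of $\Sb$ eventually lies in $\Delta$. Hence $z(t)\in\cC(t)$ for all $t$. Given $t<b$ and $\varepsilon>0$, choose a test curve with $|p(t)-z(t)|<\varepsilon$. By \eqref{apriori} there is $\delta>0$ such that eventually $|z_\iota-z(t)|\le3\varepsilon$ on $[t,t+\delta]$. The same bound then holds almost everywhere for $w$. So $w=z$ at all Lebesgue points of $w$, and $z$ is admissible.

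\medskip
\emph{Condition c), the jump rule.} It remains to prove \eqref{jump} at a point $\tau$ where $\Sb$ accumulates from the left. Let $v$ be the function that Lemma~\ref{lem:flat} associates with $z$. It has bounded variation, it equals $z$ on $\Sb$, and $(v,-\dot v)\in\cA(t)$ almost everywhere on $\Sb$. Put
\[
\psi(t)=|z_\iota(t)-v(t)|-2\Var(v;[a,t]).
\]
On an interval $[s_1,s_2)$ as in \eqref{ode}, $\psi$ is the sum of the absolutely continuous function $\int|\dot z_\iota|$ and a nonincreasing function. By \eqref{yos2}, $\la\dot z_\iota,z_\iota-v\ra\le|\dot v|\,|z_\iota-v|$ almost everywhere, so $\dot\psi\le0$ almost everywhere. Hence $\psi$ is nonincreasing on $[s_1,s_2)$. It does not increase at $s_2$, because $v(s_2)\in\cC(s_2)$. From one end of an active gap to the other it does not increase either, by Theorem~\ref{thm:comp}.

Let $s\in\Sb$ with $s<\tau$, and let $s,\tau\in\Delta$. The last interval of $\Delta$ before $\tau$ is not a gap. Therefore
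\[
|z_\iota(\tau)-\Pi_\tau v(\tau-)|\le|z_\iota(\tau-)-v(\tau-)|\le|z_\iota(s)-z(s)|+2\Var(v;[s,\tau)).
\]
Pass to the limit in $\iota$, and then let $s\uparrow\tau$. This gives $z(\tau)=\Pi_\tau v(\tau-)$. The point $v(\tau-)$ is a cluster point of $z(s)$ as $s\uparrow\tau$, and all such cluster points have the same projection. So \eqref{jump} holds at $\tau$.
\end{proof}

We apply this to nonlinear pHDAEs
\begin{equation}\label{nl}
F^T\tfrac d{dt}(Fx)+Mx+\mathcal N(x)\ni f,
\end{equation}
where $\mathcal N\subset\R^n\times\R^n$ is a monotone relation that describes, for example, nonlinear resistors or ideal diodes. In terms of $z=Fx$ this is \eqref{incl} with
\begin{equation}\label{rel}
\cA(t)=\{(F\xi,q):\ \xi\in\R^n,\ F^Tq\in M\xi+\mathcal N(\xi)-f\}.
\end{equation}

\begin{corollary}\label{cor:nl}
Let $F,M$ be Lipschitz with $M+M^T\ge0$, and let $f$ be absolutely continuous. Suppose that $\Gamma_t=(F^TF+M+\mathcal N)^{-1}$ is a single-valued map on all of $\R^n$, with a Lipschitz constant independent of $t$. Then \eqref{rel} satisfies Hypothesis~\ref{hyp:mon}, so that Theorem~\ref{thm:mon} applies. Every absolutely continuous $z$ that satisfies \eqref{incl} almost everywhere is a solution in the sense of Definition~\ref{def:mon}.
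\end{corollary}

\begin{proof}
The relation \eqref{rel} is monotone, and its resolvent is $p_\eta=F\,\Gamma_t(F^T\eta+f)$. So it is maximal. With $G=F^TF+M$ we have $\Gamma_s\xi=\Gamma_t\big(\xi+(G(t)-G(s))\Gamma_s\xi\big)$. This yields first $|\Gamma_t\xi|\le c(1+|\xi|)$ and then
\[
|p_\eta(t)-p_\eta(s)|\le c\,\big(|t-s|(1+|\eta|)+|f(t)-f(s)|\big),
\]
which proves Hypothesis~\ref{hyp:mon}.

Let $z$ be absolutely continuous and satisfy \eqref{incl} almost everywhere. Then $\Lambda[z,z]$ is nonincreasing by monotonicity. For almost every $s$ we have $z(s)=p_\eta(s)$ with $\eta=z(s)-\dot z(s)$. Since $\dot z$ is integrable, each $t$ is a limit of such $s$ with $|t-s|\,|\dot z(s)|\to0$. The last estimate then gives $z(t)\in\cC(t)$, and \eqref{jump} follows by continuity.
\end{proof}

\begin{example}
Consider the Lur'e system
\[
\dot z=-M_1z+B_1\chi+f_1,\qquad B_1^Tz+D\chi+\mathcal N_1(\chi)\ni f_2 ,
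\]
with Lipschitz coefficients and absolutely continuous $f_1,f_2$. Let $\mathcal N_1$ be maximal monotone, let $M_1$ and $D$ have positive semidefinite symmetric parts, and let $B_1$ have full column rank at all times. To evaluate $\Gamma_t$ one inverts $B_1^T(I+M_1)^{-1}B_1+D+\mathcal N_1$, which is maximal monotone and strongly monotone uniformly in $t$. So Corollary~\ref{cor:nl} applies, however the rank of the feed-through $D(t)$ changes. If $\mathcal N_1$ is the normal cone of the nonnegative orthant, this is a time-varying linear complementarity system.
\end{example}

\section{Well-posedness and energy balance of linear pHDAEs}\label{sec:proof}

We now prove Theorem~\ref{thm:lin}. Until the ports are considered, $f$ is any absolutely continuous function. Put
\[
T=FG^{-1}F^T,\qquad g=FG^{-1}f,\qquad\gamma=FG^{-T}f .
\]
Corollary~\ref{cor:nl} applies with $\mathcal N=0$, and
\begin{equation}\label{linrel}
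p_\eta=T\eta+g,\qquad\cA(t)=\{(p,q):p=T(p+q)+g\},\qquad\cC(t)=g+\ran T .
\end{equation}
The matrix $X=G^{-1}+G^{-T}$ is positive semidefinite. If $T\omega=0$, then $\omega^TFXF^T\omega=0$, so $XF^T\omega=0$. Hence $T^T\omega=0$ and $\omega^T(g+\gamma)=0$. Therefore
\begin{equation}\label{ker}
\ker T=(\ran T)^\perp,\qquad-\gamma\in\cC(t).
\end{equation}

If $x$ is a solution, then adding $F^TFx=F^Tz$ to \eqref{fact} gives
\begin{equation}\label{xz}
x=G^{-1}\big(F^T(z-\dot z)+f\big).
\end{equation}
Multiplication by $F$ gives $z=T(z-\dot z)+g$, that is,
\begin{equation}\label{zeq}
\tfrac d{dt}(Tz)=(\dot T+T-I)z+g .
\end{equation}
Conversely, if a bounded right-continuous $z$ satisfies \eqref{zeq}, then \eqref{xz} defines a solution with $Fx=z$. So it suffices to study \eqref{zeq}.

\begin{lemma}\label{lem:uniq}
A bounded right-continuous solution of \eqref{zeq} satisfies $z(t)\in\cC(t)$ for all $t\in[t_0,t_f)$, and it is determined by $z(t_0)$.
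\end{lemma}

\begin{proof}
The function $Tz$ is right-continuous and has a bounded distributional derivative, so it is Lipschitz. Let $\omega^TT(t)=0$, so that $\omega^TT(t+\delta)=\int_t^{t+\delta}\omega^T\dot T\,ds$. Integration of \eqref{zeq} gives
\[
\int_t^{t+\delta}\omega^T\big((I-T)z-g\big)\,ds=\int_t^{t+\delta}\omega^T\dot T(s)\big(z(s)-z(t+\delta)\big)\,ds .
\]
The right side is $o(\delta)$, because $\dot T$ is bounded and $z$ is right-continuous. Hence $\omega^T(z(t)-g(t))=0$, which proves $z(t)\in\cC(t)$.

The difference $e$ of two solutions satisfies \eqref{zeq} with $g=0$. So $e\in\ran T$, and by \eqref{ker} we have $e=T^+Te$, where $T^+$ is the Moore--Penrose inverse. Since $Te$ is continuous and $e$ is bounded, $e(t)=\lim_{s\uparrow t}T^+(t)T(t)e(s)$. Thus $|e(t)|\le\liminf_{s\uparrow t}|e(s)|$.

Apply Lemma~\ref{lem:ind}, on a compact subinterval of $[t_0,t_f)$, to the statement $|e(b)|\le|e(a)|$. Conditions a) and b) are now clear. On a flat set $\Sb$ the rank of $T$ is constant. The map $T\mapsto T^+$ is smooth on the manifold of matrices of a fixed rank, so $T^+$ is Lipschitz on the compact set $\Sb$. Hence so is $e=T^+(Te)$. Let $v$ be a Lipschitz extension of $e|_\Sb$. The Lipschitz functions $Tv$ and $Te$ agree on $\Sb$, and so their derivatives agree almost everywhere on $\Sb$. There \eqref{zeq} gives $v=T(v-\dot v)$. Monotonicity of \eqref{linrel} with $g=0$ yields $\la v,\dot v\ra\le0$. Now \eqref{sum} with $\phi=|v|^2$ proves c).
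\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Lemma~\ref{lem:uniq} gives uniqueness and the necessity of $z^0\in\cC(t_0)$. For $z^0\in\cC(t_0)$, let $z$ be the solution of \eqref{incl} given by Theorem~\ref{thm:mon}. On a flat set, \eqref{meas} reads
\begin{equation}\label{measlin}
v'=\theta z^\bullet\ \text{ and }\ z=T(z-z^\bullet)+g\quad\text{if }\theta>0,\qquad\quad v'\perp\ran T\quad\text{if }\theta=0 .
\end{equation}

\emph{Part i).} By \eqref{ker}, $T(t)z(s)=T(t)\Pi_tz(s)$, so the jump rule shows that $Tz$ is continuous. Consider the statement that $Tz-\int_{t_0}^t((\dot T+T-I)z+g)\,ds$ has the same value at $a$ and at $b$. By continuity it satisfies a) and b) of Lemma~\ref{lem:ind}. For c), replace $Tz$ by $Tv$ and call the result $\phi$. On $\Sb$ the density of $\D\phi$ is $Tv'+\theta((I-T)z-g)$, which vanishes by \eqref{ker} and \eqref{measlin}. So \eqref{sum} gives c). Hence $z$ satisfies \eqref{zeq}. The estimate follows from \eqref{apriori} with $(p,q)=(g,-g)$ and from \eqref{xz}.

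\emph{Part ii).} The jump rule holds by construction, and $\ell(t)$ exists by \eqref{onesided}. If $t>t_0$ and $t\notin\Sigma$, then by lower semicontinuity there are $s_k\uparrow t$ with $\rank T(s_k)=\rank T(t)$. The spaces $\ran T(s_k)$ then converge to $\ran T(t)$. So $z(s_k)-\Pi_tz(s_k)\to0$, and $z(s_k)\to z(t)$. Thus $\ell(t)=0$.

\emph{Part iii).} By \eqref{xz}, $f^Tx=\gamma^T(z-\dot z)+f^TG^{-1}f$. This distribution has the right-continuous primitive
\[
\sigma=-\gamma^Tz+\int_{t_0}^t\big((\gamma+\dot\gamma)^Tz+f^TG^{-1}f\big)\,ds .
\]
The function $\Psi=\mathcal H-\sigma$ differs from $\frac12|z+\gamma|^2$ by a continuous function. Since $-\gamma(t)\in\cC(t)$, the jump rule and the theorem of Pythagoras give $\Psi(t-)-\Psi(t)=\ell(t)$. We claim that
\begin{equation}\label{bal0}
\Psi(a)-\Psi(b)=\int_a^bx_{\rm r}^TRx_{\rm r}\,dt+\sum_{a<t\le b}\ell(t).
\end{equation}
We use Lemma~\ref{lem:ind} again. Condition a) is clear, and b) follows by monotone convergence. For c), let $\phi$ be $\Psi$ with $z$ replaced by $v$ outside the integral. On $\Sb$ the density of $\D\phi$ is
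\[
\la z+\gamma,v'\ra-\theta(\gamma^Tz+f^TG^{-1}f).
\]
Where $\theta=0$ it vanishes, because $z+\gamma\in\ran T$. Where $\theta>0$, \eqref{measlin} gives $Fx_{\rm r}=z$ and $F^Tz^\bullet+Mx_{\rm r}=f$. So the density equals $\theta(\la z,z^\bullet\ra-f^Tx_{\rm r})=-\theta\,x_{\rm r}^TRx_{\rm r}$. Each $t\in(\min\Sb,\max\Sb]$ either lies in $(\alpha,\beta]$ for a gap $(\alpha,\beta)$, or is a point where $\Sb$ accumulates from the left. Hence \eqref{sum} gives c), and \eqref{bal0} is proved.

To include the ports, note that $\tilde x=(x,u,y)$ solves the factored system with
\[
\tilde F=[F,0,0],\qquad\tilde M=\begin{bmatrix}M&P-B&0\\(B+P)^T&S+N&-I\\0&I&0\end{bmatrix},\qquad\tilde f=\begin{bmatrix}0\\0\\u\end{bmatrix}.
\]
This system satisfies \eqref{rank} and has the same energy variable $z$. The symmetric part of $\tilde M$ is $\diag(W,0)$, and $\tilde f^T\tilde x=u^Ty$. The first two components of $\tilde x_{\rm r}$ are $x_{\rm r}$ and $u$. So \eqref{bal0} for this system is \eqref{balance}.

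\emph{The converse.} Let $\omega\neq0$ satisfy $F(\tau)\omega=0$ and $\omega^TM(\tau)=0$ at an interior point $\tau$. Then $R(\tau)\omega=0$, and hence $M(\tau)\omega=0$. The Dirac impulse $x=\omega\delta_\tau$ lies in $W^{-1,\infty}$ and satisfies $Fx=0$ and $Mx=0$. It can be added to any solution.
\end{proof}

\section{Discretization and regularization}\label{sec:reg}

On a grid $t_0=s_0<\dots<s_m=t_f$ with steps $h_k=s_k-s_{k-1}$, the implicit Euler method for \eqref{fact} is
\begin{equation}\label{euler}
(F_k^TF_k+h_kM_k)x_k=F_k^Tz_{k-1}+h_kf_k,\qquad z_k=F_kx_k,\qquad z_0=z^0,
\end{equation}
where the coefficients are evaluated at $s_k$. The matrix on the left is invertible for the same reason as $G$. We identify $(z_k)$ with the step function that has the value $z^0$ at $t_0$ and the value $z_k$ on $(s_{k-1},s_k]$.

\begin{theorem}\label{thm:conv}
Under the assumptions of Theorem~\ref{thm:lin}, let $z$ be the energy variable of the solution with $z(t_0)=z^0\in\cC(t_0)$.
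\begin{itemize}
\item[i)] Take a sequence of grids with mesh size tending to zero, such that each discontinuity of $z$ belongs to all but finitely many of them. It suffices that each point of $\Sigma$ does. Then the approximations \eqref{euler} converge to $z(t)$ at every $t\in\I$. If $z$ is continuous, the convergence is uniform.
\item[ii)] Let $z$ be continuous, as it is when $\Sigma=\emptyset$. Consider factored pHDAEs of the same size whose data $F^j,M^j,f^j$ converge to $F,M,f$ in $W^{1,1}$, with consistent initial values that tend to $z^0$. Then they satisfy \eqref{rank} for large $j$, and their energy variables converge to $z$ uniformly.
\end{itemize}
\end{theorem}

\begin{proof}
In both cases we denote the approximations by $z^j$. We first show that they are uniformly bounded and satisfy \eqref{asym}.

In case i), \eqref{euler} says that $(z_k,(z_{k-1}-z_k)/h_k)\in\cA(s_k)$. For a test pair put $e_k=z_k-p(s_k)$ and $\delta_k=p(s_k)-p(s_{k-1})+h_kq(s_k)$. Monotonicity gives $\la e_k-e_{k-1}+\delta_k,e_k\ra\le0$. Hence $|e_k|\le|e_{k-1}|+|\delta_k|$, which is a uniform bound, and
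\[
\tfrac12|e_k|^2+\sum_{i\le k}\la\delta_i,e_i\ra
\]
is nonincreasing in $k$. On $(s_{k-1},s_k]$ this number differs from $\Lambda[z^j,z^j]$ by $o(1)$, uniformly in $k$, because $p$ and $q$ are absolutely continuous.

In case ii), $G^j$ is invertible for large $j$, which implies \eqref{rank}. By \eqref{linrel}, the test pairs of the perturbed systems converge in $W^{1,1}$ to those of the limit system. So boundedness follows from \eqref{apriori}, and \eqref{asym} follows from the admissibility of $z^j$ for its own system.

By Lemma~\ref{lem:limit}, every subsequence has a subnet that converges to a relaxed solution $(\zeta,w)$, and $\zeta(t_0)=z^0$. Condition i) of Theorem~\ref{thm:comp} holds because $\cC(t)$ is affine. Let $t$ be a discontinuity of $z$, which can occur only in case i). Then $t$ is eventually a grid point, so $\zeta(t)\in\cC(t)$. For a cluster point $\zeta^-$ of $\zeta(s)$ as $s\uparrow t$, the affine function $c\mapsto|\zeta^--c|^2-|\zeta(t)-c|^2$ is nonnegative on $\cC(t)$ by \eqref{onesided}. It is therefore constant there, which means $\zeta(t)=\Pi_t\zeta^-$. So condition ii) of Theorem~\ref{thm:comp} holds as well, and $\zeta=z$. This proves pointwise convergence.

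Let $z$ be continuous. Pointwise convergence to the continuous function $\Lambda[z,z]$, together with \eqref{asym}, implies that $\Lambda[z^j,z^j]$ converges uniformly. So $|z^j-p|\to|z-p|$ uniformly for every test curve. For $\varepsilon>0$, compactness gives finitely many test curves such that at each time one of them is within $\varepsilon$ of $z$. Hence $\limsup_j\sup_\I|z^j-z|\le2\varepsilon$.
\end{proof}

\begin{remark}
Part ii) justifies setting parasitic masses and resistances in \eqref{ph} to zero when there are no jumps. The ordinary port-Hamiltonian system
\[
(E+\varepsilon I)\dot x=(A-\delta I)x+f,\qquad x(t_0)=x^0,\qquad \varepsilon>0,\ \delta\ge0,
\]
has the factored form with coefficients $\left[\begin{smallmatrix}E^{1/2}\\ \sqrt\varepsilon I\end{smallmatrix}\right]$ and $M+\delta I$. If $E^{1/2}(t_0)x^0=z^0$ and $z$ is continuous, then $E^{1/2}x\to z$ uniformly as $\varepsilon,\delta\to0$, at any relative rate.
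\end{remark}

\begin{example}
The conditions on discontinuities in Theorem~\ref{thm:conv} cannot be omitted. In Example~\ref{ex:gyr} with $a(t)=t$ we have $z(1)=0$. On the grids $\I\cap h(\mathbb Z+\frac12)$ with $h=2/(2m+1)$, each Euler step multiplies $|z_k|$ by $(1+h^2/s_k^2)^{-1/2}$. So the computed value of $|z(1)|$ tends to
\[
|z^0|\prod_{i\ge0}\big(1+(i+\tfrac12)^{-2}\big)^{-1}=|z^0|/\cosh\pi .
\]
If instead $tJ_0$ is replaced by $tJ_0+\delta I$, then $\frac d{dt}\ln|z|=-\delta/(\delta^2+t^2)$, and $|z(1)|\to e^{-\pi}|z^0|$ as $\delta\downarrow0$. This is a factor of Landau--Zener type \cite{Zen32}. Thus at a jump, neglected parasitic elements may return part of the lost energy, and they may do so in different ways. By Theorem~\ref{thm:lin}, none of these other continuations is right-continuous.
\end{example}

\section*{Conclusion}

Under Hypothesis~\ref{hyp:lin} and the row rank condition \eqref{rankEA}, a port-Hamiltonian descriptor system has a unique solution with bounded right-continuous energy variable for each consistent initial value, however its rank and index vary. Beyond the usual dissipation, it loses energy only through projections at the times of an explicit countable set. The energy variable can be computed without index reduction if the grids capture these times, and in the absence of jumps it is stable under passive singular perturbations that are small in $W^{1,1}$. With the projection rule included in the definition of a solution, existence and uniqueness extend to all finite-dimensional maximal monotone inclusions with absolutely continuous resolvent. The proof uses the finite dimension in an essential way, and Hamiltonians that are not quadratic are not covered.

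\end{document}
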